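\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MI}[2]{I[#1\,;#2]}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Bern}{\mathrm{Bern}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{Fast Singular Relative Entropy Coding\\ with Branching Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative entropy coding uses common randomness to give a short description of a sample from $P_{Y\mid X}$. For singular channels, Flamich and Hill bounded the excess of the rate over $\MI{X}{Y}$ by a slowly growing term. Later work reduced this redundancy to $\log e$ bits with an ideal entropy coder, and to $\log e+1\approx 2.44$ bits with a prefix code. On $n$ copies of a channel, all of these codes take time exponential in $n$.

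We introduce the branching rejection sampler (BRS). It simulates $n$ copies of any singular channel with bounded density ratio exactly and with constant redundancy, using $\Oh(n^2)$ arithmetic operations and single-letter oracle calls on average. This covers every finite singular channel. With bits-back accounting, its net rate is at most $n\MI{X}{Y}+\log e+\eta$ for every $n$ and any fixed $\eta>0$. As a stand-alone prefix code, it uses at most $n\MI{X}{Y}+1.6$ bits on average for all sufficiently large $n$.

We also prove a matching converse for encoders that see their input only through support tests. Over singular channels with density ratio at most an integer $G\ge2$, the optimal worst-case net redundancy with $T$ tests is $\Theta(Gn^2/T)$, for $T$ between the orders $Gn$ and $Gn^2$.
\end{abstract}

\section{Introduction}
Let $X,Y\sim P_{X,Y}$. In channel simulation, a sender who observes $X$ wants a receiver to obtain a sample from $P_{Y\mid X}$. They share \textit{common randomness} $Z$, independent of $X$, and use a \textit{stochastic code} $(Z,\enc,\dec)$ satisfying
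\begin{align}
\dec(\enc(x,Z),Z)\sim P_{Y\mid X=x}.
\end{align}
If the codewords are prefix-free for each value of $Z$, their expected length is at least $\MI{X}{Y}$. The excess is the \textit{redundancy}. The relative entropy codes of Harsha et al.\ \cite{harsha} and Li and El Gamal \cite{sfrl} have redundancy logarithmic in $\MI{X}{Y}$.

Less is needed for \textit{singular} channels, whose density ratio $dP_{Y\mid X}/dP_Y$ depends only on $Y$ wherever it is positive. Sriramu and Wagner \cite{sw} simulated $n$ copies of such a channel with redundancy $o(\log n)$. Seeking a code that can be implemented, Flamich and Hill \cite{bbrs} proposed the bits-back rejection sampler. Their main theorem bounds its net one-shot rate by
\begin{align}
\label{eq:bbrs}
\MI{X}{Y}+\log(\Ent[\Gamma]+1)+2\Delta+5,
\end{align}
where $\Gamma$ is the log-density ratio quantised to precision $\Delta$. For $n$ copies, this bounds the redundancy by $\log\log n+\Oh(1)$.

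The rate has since been improved. The ring toss code of Hill et al.\ \cite{ringtoss} achieves
\begin{align}
\label{eq:loge}
\Ent[Y\mid Z]\le \MI{X}{Y}+\log e
\end{align}
for singular channels with bounded density ratio, and hence a prefix code with redundancy at most $\log e+1$. Flamich et al.\ \cite{functional} and Li \cite{li} removed the boundedness assumption by using the Poisson functional representation.

The remaining obstacle is computation, as noted in \cite{ringtoss}. Each of these codes selects its output from independent proposals for the whole block, and the expected number of proposals examined is exponential in $n$; see also \cite{goc}. Faster schemes exist for particular families of channels. Polar codes simulate symmetric binary-output channels in time $\Oh(n\log n)$ with redundancy $o(n)$ \cite{polar}, and linear codes have been used for additive and binary-input symmetric channels \cite{rsse,bisoc}. We know of no earlier polynomial-time code with bounded redundancy for all finite singular channels.

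We construct the \textit{branching rejection sampler} (BRS) and analyse it in Theorem~\ref{thm:main}. Time is measured in arithmetic operations and single-letter oracle calls. For $n$ copies of a singular channel with density ratio at most $G$, we obtain the following.
\begin{enumerate}
\item In the bits-back accounting of \cite{bbrs}, the redundancy is at most $\log e+\eta$ for every $n$ and any fixed $\eta>0$. Encoding takes expected time $\Oh(Gn^2)$ and decoding $\Oh(Gn)$ (Corollary~\ref{cor:stream}). The rate is thus below \eqref{eq:bbrs} and within $\eta$ of \eqref{eq:loge}, while the runtime falls from exponential to quadratic.
\item Without borrowed bits, BRS gives a prefix code with redundancy at most $1.6$ for all sufficiently large $n$. It runs in expected time $\Oh(n^2)$, with constants depending on the channel (Corollary~\ref{cor:prefix}).
\item In the worst case over channels, an encoder that sees its input only through support tests needs $\Omega(Gn^2)$ tests to keep the redundancy bounded, for every integer $G\ge2$. We determine the trade-off between tests and redundancy up to absolute constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}).
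\end{enumerate}

Several of our tools are classical. Random tree codes and their analysis by branching processes come from lossy source coding \cite{jelinek,davis}. Splitting particles according to their weights comes from sequential Monte Carlo \cite{delmoral}. Resampling a tree around one fixed path is the spine method \cite{lpp}, which also underlies conditional particle filters \cite{pmcmc}. Lee, Doucet and {\L}atuszy\'nski \cite{lee} combined such filters with Bernoulli factories to draw exact samples. What we add is that singularity turns the particle system into a variable-length code, together with a way of terminating this code at constant cost.

\subsection{Notation}
We write $\log$ for the logarithm to base two, $\ln$ for the natural logarithm, and $\abs{v}$ for the length of a binary string $v$. We abbreviate $(y_1,\dots,y_j)$ to $y^j$. All alphabets are Polish spaces and all mutual informations are finite. A real random variable is called uniform if it is uniform on $[0,1)$. The encoder's private coins are regarded as a part of $Z$ that the decoder ignores. Constants in $\Oh(\cdot)$ are absolute unless a parameter is declared fixed or we say otherwise.

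\section{Background}
This section specifies the channels we treat and how we measure rate and time. It then introduces two tools, random tables and Bernoulli factories.

\subsection{Singular Channels}
A channel $X\to Y$ is singular \cite{altug,sw} if $dP_{Y\mid X}/dP_Y$ equals $g(Y)$ almost surely under $P_{X,Y}$, for some function $g$. We use a sequential form of this property.

\begin{definition}[Staged singular channel]
Let $Y=(Y_1,\dots,Y_n)$, and let $g_j(y^j)\in[1,\infty)$ and $a_j(x,y^j)\in\{0,1\}$ be measurable. Call $y^j$ \textit{compatible} with $x$ if $a_i(x,y^i)=1$ for all $i\le j$. The channel $X\to Y$ is \textit{singular in $n$ stages} if
\begin{align}
\label{eq:staged}
\frac{dP_{Y_j\mid X=x,\,Y^{j-1}=y^{j-1}}}{dP_{Y_j\mid Y^{j-1}=y^{j-1}}}(y_j)=g_j(y^j)\,a_j(x,y^j)
\end{align}
for every $j$, every $x$ and every $y^{j-1}$ compatible with $x$.
\end{definition}

We put $g(y^j)=\prod_{i\le j}g_i(y^i)$, so that $\MI{X}{Y}=\Exp[\log g(Y)]$.

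After a null set of inputs is deleted, every singular channel is singular in one stage. Indeed, its density ratio lies in $\{0,g(y)\}$ almost everywhere under $P_X\times P_Y$, and integrating over $x$ shows that $g\ge1$ almost everywhere. A product of $n$ singular channels is therefore singular in $n$ stages. The definition also permits dependence between stages. If either alphabet of a singular channel is finite, then $g$ can be taken to be bounded.

\subsection{Stream Codes and Bits-Back Accounting}
\label{sec:stream}
Besides prefix codes, we consider the accounting used in \cite{bbrs}. In a \textit{stream code}, the message $W$ lies in a countable set and is charged $-\log Q(W\mid Z)$ bits, where $\sum_wQ(w\mid Z)\le1$. This is the length assigned by an ideal arithmetic coder. Prefix codes are the special case $Q(w\mid Z)=2^{-\abs{w}}$.

A \textit{bits-back code} \cite{townsend} first removes $k$ uniform bits $S$, independent of $(X,Z)$, from a stream awaiting transmission. The decoder must restore them. Formally, this is a stream code for $(X,S)\to(Y,S)$, and its \textit{net rate} is its expected length minus $k$.

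\subsection{Computational Model}
We access a staged channel through $g_j$, $a_j$ and measurable samplers $\phi_j$, where $\phi_j(y^{j-1},U)\sim P_{Y_j\mid Y^{j-1}=y^{j-1}}$ for uniform $U$. A call to $a_j$ is a \textit{support test}. One \textit{operation} is a call to one of these functions, an elementary random draw, a lookup in $Z$, or an arithmetic step on numbers, including comparison and rounding. We count operations rather than bit operations. For $n$ copies of a fixed channel with bounded $g$, the table addresses used below have $\Oh(n)$ bits.

\subsection{Random Tables}
Our codebooks are exponentially large, so we generate them by polynomial hashing \cite{wegman}. A \textit{table} is the random function
\begin{align}
U(s)=\alpha+\beta s+\gamma s^2 \bmod 1,\qquad s\in\mathbb{N},
\end{align}
where the seeds $\alpha,\beta,\gamma$ are independent and uniform. Strings, and pairs of a string and an integer, serve as addresses $s$ through a fixed injective encoding of linear length.

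To \textit{pin} a table to the value $\xi$ at $s_0$, we draw new $\beta,\gamma$ and use
\begin{align}
\label{eq:pin}
U(s)=\xi+\beta(s-s_0)+\gamma(s^2-s_0^2)\bmod 1.
\end{align}
This is the conditional law of a table given $U(s_0)=\xi$. For every $\xi$, the entries at addresses other than $s_0$ are uniform and pairwise independent. Appendix~\ref{app:details} verifies both facts.

\subsection{Bernoulli Factories}
\label{sec:factory}
We use the following result of Huber \cite{huber}. Given $C>1$ and $\tau\in(0,1)$, there is an algorithm that turns independent $\Bern(p)$ flips into an exact $\Bern(Cp)$ flip, for any unknown $p$ with $Cp\le1-\tau$. It uses at most $9.5\,C/\tau$ flips on average. Between flips, it performs a bounded number of operations.

Suppose that $0<\rho\le1/64$ and $p\le\rho/2$. Draw $J$ with $\Prob[J=j]=(1-\rho)\rho^j$ for $j\ge0$. Generate $J$ independent $\Bern(p/\rho)$ flips by Huber's algorithm, and accept if all of them equal one. The acceptance probability is
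\begin{align}
\label{eq:factory}
\sum_{j\ge0}(1-\rho)\rho^j(p/\rho)^j=\frac{1-\rho}{1-p}.
\end{align}
The mean number of $\Bern(p)$ flips is at most $\frac{\rho}{1-\rho}\cdot\frac{19}{\rho}<20$.

\section{Branching Rejection Sampling}
Suppose we extend a population of partial samples one stage at a time, splitting each sample in proportion to its importance weight. By \eqref{eq:staged}, that weight is either zero or a number that does not depend on $x$. The decoder therefore knows how many branches leave each node. It can follow a single path, while the encoder explores only the branches compatible with $x$.

These branches behave like a critical branching process, which needs a population of order $Gm$ to last $m$ stages. Identifying one member of such a population would waste about $\log(Gm)$ bits. We avoid this loss by letting the population shrink over the final stages. A rejection step then makes the output exact.

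Let $X\to Y$ be singular in $m+1$ stages, where $m\ge0$. Assume that
\begin{align}
\label{eq:bounds}
g_j\le G<\infty\quad(j\le m),\qquad g_{m+1}\le G'\le\infty.
\end{align}
Fix an integer $r\ge9$ and set
\begin{align}
\epsilon=2^{-r},\quad \delta=\tfrac23\epsilon,\quad \rho=8\epsilon,\quad \kappa=(1-\rho)\delta.
\end{align}
For $1\le j\le m$, define the population sizes and depths
\begin{align}
M_j&=G\min\{m,(m+1-j)^2\},\\
d_j&=\max_{i\le j}\big\lceil\log\big(M_i\,g(y^{i-1})\big)\big\rceil.
\end{align}
Thus $d_j$ is a function of $y^{j-1}$. We put $d_0=0$. Since every $g_i\ge1$,
\begin{equation}
\label{eq:depth}
\begin{aligned}
M_j\,g(y^{j-1})\le2^{d_j}&\le2\max_{i\le j}M_i\,g(y^{i-1})\\
&\le2Gm\,g(y^{j-1}).
\end{aligned}
\end{equation}

The common randomness is a sequence of independent \textit{rounds}. A round consists of independent tables $U_1,\dots,U_{m+3}$, which define a codebook as follows.

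\textbf{The tree.}
The root, at level $0$, is the empty string and has the empty label. Let $j\le m$, and let $v$ be a node at level $j-1$ with label $y^{j-1}$. Its children are all strings $v'$ of length $d_j$ that extend $v$. If $d_j=\abs{v}$, there is one child. The label of $v'$ is obtained by appending $y_j=\phi_j(y^{j-1},U_j(v'))$. The nodes at each level form a complete prefix code.

A node $v$ with label $y^j$ has \textit{weight} $w(v)=2^{-\abs{v}}g(y^j)$. For $j\ge1$, \eqref{eq:depth} gives $w(v)\le G/M_j\le1$. Every path $v_0,\dots,v_m$ from the root therefore satisfies
\begin{align}
\label{eq:path}
\sum_{j=0}^mw(v_j)\le1+\sum_{j=1}^m\Big(\frac1m+\frac1{(m+1-j)^2}\Big)<4.
\end{align}

\textbf{The last stage.}
A level-$m$ node $v$ with label $y^m$ has \textit{slots} $(v,i)$ for $i\ge1$. The label of a slot is $y=(y^m,\phi_{m+1}(y^m,U_{m+1}(v,i)))$. Put
\begin{align}
\omega(y)&=\delta\,2^{-d_m}g(y)=\delta\,w(v)\,g_{m+1}(y),\\
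\bar q(y)&=\min\{(1-\epsilon)/\omega(y),\ \epsilon^3\}.
\end{align}
The slot is \textit{active} if $i-1+U_{m+2}(v,i)<\omega(y)$.

Each active slot receives a \textit{share} $q$. In the \textit{stream version} of BRS, $q=\bar q(y)$. In the \textit{prefix version}, we use $U_{m+3}(v,i)$ to round $\bar q(y)$ without bias to a neighbouring power of two. By Appendix~\ref{app:details}, both versions satisfy
\begin{equation}
\label{eq:share}
\begin{gathered}
q\le\epsilon^3,\qquad \Exp[q\mid y]=\bar q(y),\\
\Exp[-\log q\mid y]\le-\log\bar q(y)+\sigma,
\end{gathered}
\end{equation}
with $\sigma=0$ and $\sigma=0.087$, respectively. The \textit{load} of $v$ is the sum of the shares of its active slots. Nothing defined so far depends on $x$.

\textbf{The encoder.}
Given $x$, call a node \textit{live} if its label is compatible with $x$. A \textit{hit} is an active slot whose label is compatible with $x$. A round is \textit{clean} if it has exactly one hit $(v,i)$ and the load of $v$ is at most one. For each round in turn, the encoder does the following.
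\begin{enumerate}
\item It finds all hits by expanding live nodes only. If the round is not clean, it rejects the round.
\item Otherwise, let $\pi=(v_1,\dots,v_m,i)$ be the \textit{route} from the root to the hit. The route reads one entry from each table. Call the vector $\xi$ of these entries its \textit{trace}. Pinning the tables to these entries produces a \textit{pinned round}. Let $p(\pi,\xi)$ be the probability that a pinned round is not clean. The encoder can flip a $\Bern(p(\pi,\xi))$ coin by generating and searching a pinned round privately.
\item Using such flips as in Section~\ref{sec:factory}, it accepts with probability $(1-\rho)/(1-p(\pi,\xi))$. We show below that $p(\pi,\xi)\le\rho/2$, as that procedure requires.
\end{enumerate}

\textbf{The message.}
The encoder sends $(K,v,i)$, where $K$ is the first accepted round and $(v,i)$ is its hit. The stream version uses
\begin{align}
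Q(K,v,i\mid Z)=\kappa(1-\kappa)^{K-1}\,2^{-\abs{v}}\,q.
\end{align}
Summed over all rounds and all active slots of nodes with load at most one, this is at most one.

The prefix version first writes $K$ in the Golomb code \cite{golomb} of length $r+\lceil K/2^r\rceil$. It then writes $v$, followed by a codeword of length $-\log q$ for $i$. By Kraft's inequality, the active slots of $v$ admit a prefix code with these lengths. We use the canonical one, ordered by length and then by index.

The decoder reads $K$ and descends the tree, reading $d_j-d_{j-1}$ bits at level $j$. It lists the active slots of $v$, decodes $i$ and returns the label of $(v,i)$. Algorithms~\ref{alg:enc} and~\ref{alg:dec} summarise the two procedures.

\subsection{Rate and Runtime Analysis of Branching Rejection Sampling}

\begin{theorem}[One-shot rate and runtime of BRS]
\label{thm:main}
Let $X\to Y$ be singular in $m+1$ stages and satisfy \eqref{eq:bounds}. Let $r\ge9$ and put
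\begin{align}
\Lambda(y)=\max\{\log g(y),\ d_m+4r+1\}.
\end{align}
Then the following hold for every input $x$.
\begin{enumerate}
\item The output of BRS has law $P_{Y\mid X=x}$.
\item The expected codelength is at most
\begin{align*}
\Exp[\Lambda(Y)\mid X=x]+
\begin{cases}
\log e+14\cdot2^{-r}&\text{(stream)},\\
1.59&\text{(prefix)}.
\end{cases}
\end{align*}
\item If $G'<\infty$, then on average the encoder uses $\Oh(2^r(Gm^2+G'))$ operations and the decoder uses $\Oh(m+G')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$. We first compute the mean number of hits and bound $p(\pi,\xi)$. We then prove the three claims in order. Throughout, $f$ is a nonnegative measurable function.

\textbf{Mean number of hits.}
Let $v$ be a live node with label $y^{j-1}$, and condition on the first $j-1$ tables. If $v'$ is a child of $v$ whose entry $U_j(v')$ is uniform, then \eqref{eq:staged} gives
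\begin{multline}
\label{eq:step}
\Exp\big[\Ind\{v'\text{ live}\}\,w(v')\,f(\text{label of }v')\big]\\
=2^{\abs{v}-d_j}\,w(v)\,\Exp[f(Y^j)\mid x,y^{j-1}].
\end{multline}
There are $2^{d_j-\abs{v}}$ children, so live weight is conserved in the mean.

For uniform $U$ and any $\omega\ge0$, we have $\sum_{i\ge1}\Prob[i-1+U<\omega]=\omega$. Hence, if $v$ is a live level-$m$ node whose slots read unpinned entries, \eqref{eq:staged} gives
\begin{align}
\label{eq:last}
\Exp\sum_{\text{hits }(v,i)}f(y,q)=\delta\,w(v)\,\Exp[f(Y,q)\mid x,y^m].
\end{align}
On the right, $q$ is the share of $Y$ under an independent rounding. Iterating \eqref{eq:step} and applying \eqref{eq:last}, we find that in an unpinned round
\begin{align}
\label{eq:mean}
\Exp\sum_{\text{hits}}f(y,q)=\delta\,\Exp[f(Y,q)\mid X=x].
\end{align}

\textbf{Pinned rounds are usually clean.}
Consider a round pinned along the route $(v_1,\dots,v_m,i)$ of a hit. This slot remains a hit. Any other hit is a slot of $v_m$, or lies below a child $v'\ne v_j$ of $v_{j-1}$ for some $j\le m$.

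Such a child has the same length as $v_j$. The addresses read at and below $v'$ are therefore different from the pinned ones. Each address is determined by earlier tables, and the tables are independent, so the entry read there is conditionally uniform. Thus \eqref{eq:step} and \eqref{eq:last} apply throughout these subtrees. Together, the subtrees that leave the route at level $j$ have mean live weight at most $w(v_{j-1})$ on each level, and at most $\delta w(v_{j-1})$ hits on average. The remaining slots of $v_m$ contribute at most $\delta w(v_m)$ hits on average, by \eqref{eq:last} with one term omitted. It follows from \eqref{eq:path} that
\begin{align}
\Exp[\text{live weight at any given level}]&\le4,\label{eq:live}\\
\Exp[\text{number of other hits}]&\le4\delta.\label{eq:others}
\end{align}

Next consider the load of $v_m$. The pinned slot contributes at most $\epsilon^3$. The contributions of the other slots are pairwise independent and lie in $[0,\epsilon^3]$. By \eqref{eq:share}, their sum has mean at most
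\begin{align*}
\int\omega(y)\,\bar q(y)\,dP_{Y_{m+1}\mid Y^m=y^m}(y_{m+1})\le1-\epsilon.
\end{align*}
Its variance is consequently at most $\epsilon^3$. Applying Markov's inequality to \eqref{eq:others} and Chebyshev's inequality to the load, we obtain
\begin{align}
p(\pi,\xi)\le4\delta+\frac{\epsilon^3}{(\epsilon-\epsilon^3)^2}<4\epsilon=\frac\rho2.
\end{align}

\textbf{Distribution of the output.}
There are countably many possible routes. For a fixed route $\pi$, its trace $\xi_\pi$ determines the labels along it. It therefore determines whether $\abs{v_j}=d_j$ for all $j$, whether the route ends in a hit, and the pair $(y,q)$ of that hit. Given a trace for which $\pi$ ends in a hit, the round is clean with probability $1-p(\pi,\xi_\pi)$. By \eqref{eq:factory}, the encoder then accepts this hit with probability
\begin{align*}
\big(1-p(\pi,\xi_\pi)\big)\cdot\frac{1-\rho}{1-p(\pi,\xi_\pi)}=1-\rho.
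\end{align*}
Summing over $\pi$ and using \eqref{eq:mean} yields
\begin{align}
\Exp[\Ind\{\text{accept}\}f(y,q)]=\kappa\,\Exp[f(Y,q)\mid X=x].
\end{align}
Taking $f=1$ shows that each round is accepted with probability $\kappa$. The rounds are independent and identically distributed. Hence $K$ is geometric with mean $1/\kappa$, and the accepted pair has the law of $(Y,q)$ given $X=x$. This proves the first claim.

\textbf{Codelength.}
We have $\abs{v}=d_m$ and $\log((1-\epsilon)/\delta)\le r+1$. Therefore
\begin{align}
\abs{v}-\log\bar q(y)&=\max\Big\{\log\frac{\delta g(y)}{1-\epsilon},\ d_m+3r\Big\}\nonumber\\
&\le\Lambda(y)+\log\frac{\delta}{1-\epsilon}.\label{eq:length}
\end{align}
In the stream version, $K$ costs $\Ent[K]\le\log(e/\kappa)$ bits on average. Adding this to \eqref{eq:length}, the excess over the mean of $\Lambda$ is at most
\begin{align*}
\log e-\log\big((1-8\epsilon)(1-\epsilon)\big)\le\log e+14\epsilon.
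\end{align*}
In the prefix version, we use $2^r\kappa\ge21/32$ to get
\begin{align*}
\Exp\lceil K/2^r\rceil=\frac1{1-(1-\kappa)^{2^r}}\le\frac1{1-e^{-21/32}}<2.079.
\end{align*}
Moreover, $r+\log\delta=\log\frac23<-0.584$ and $-\log(1-\epsilon)<0.003$. By \eqref{eq:share} and \eqref{eq:length}, the excess is at most
\begin{align*}
2.079-0.584+0.003+0.087<1.59.
\end{align*}

\textbf{Runtime.}
By \eqref{eq:depth}, a node $v$ has at most $2Gm\,w(v)$ children. The mean live weight at each level is one in an unpinned round, and at most four in a pinned round by \eqref{eq:live}. A search therefore generates at most $1+8Gm^2$ nodes on average. At a level-$m$ node $v$, only the slots $i\le\lceil\delta w(v)G'\rceil$ can be active. The mean number of slots examined is thus at most $4\delta G'$ plus the mean number of nodes. A search of either kind costs $\Oh(Gm^2+G')$ operations on average, uniformly over the pinned trace.

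Each round needs one unpinned search and, on average, fewer than $20$ pinned searches. The mean number of rounds is $1/\kappa\le2^{r+1}$. The numbers of pinned searches and of rounds are stopping times for their respective independent trials. Two applications of Wald's identity give the bound for the encoder.

The decoder visits $m+1$ nodes and at most $\lceil G'\rceil$ slots. Bucket sorting by length builds the canonical code in $\Oh(G')$ operations, which proves the last claim.
\end{proof}

To apply the theorem, we need $\Lambda(Y)$ to be close to $\log g(Y)$. This holds when the last stages carry enough information. In a bits-back code, the borrowed bits can supply it.

\begin{corollary}[Bits-back rate]
\label{cor:stream}
Let $X\to Y$ be singular and let $0<\eta\le1$. There is an exact bits-back code with net rate at most
\begin{align}
\MI{X}{Y}+\log e+\eta.
\end{align}
Suppose in addition that the channel is singular in $n$ stages with every $g_j\le G$. Then the code can be chosen to borrow $\log(Gn/\eta^4)+\Oh(1)$ bits, to encode in $\Oh(Gn^2/\eta+Gn/\eta^5)$ expected operations, and to decode in $\Oh(Gn/\eta^4)$.
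\end{corollary}

\begin{proof}
Use the stream version with $r=\max\{9,\lceil\log(14/\eta)\rceil\}$. In the staged case, borrow $k=4r+2+\lceil\log(Gn)\rceil$ bits $S$. Take $m=n$, and let the noiseless channel $S\to S$ be the last stage. Its ratio is $g_{n+1}=G'=2^k$. By \eqref{eq:depth},
\begin{align*}
d_n+4r+1\le k+\log g(y^n),
\end{align*}
so $\Lambda=k+\log g(y^n)$. Apply Theorem~\ref{thm:main} and subtract $k$.

For a general singular channel, take $m=0$ and $k=4r+1$, and treat $(Y,S)$ as the only stage. Again $\Lambda=k+\log g(y)$.
\end{proof}

The rate in Corollary~\ref{cor:stream} does not improve on \eqref{eq:loge}; the gain is in the runtime. For memoryless channels we can dispense with the borrowed bits and the ideal coder, because the last few letters carry enough information.

\begin{lemma}
\label{lem:tail}
Let $X\to Y$ be singular with $g\le G$ and $\lambda=\Exp[1/g(Y)]<1$. Let $1\le b\le n$. Regard $X^n\to Y^n$ as $m=n-b$ single-letter stages followed by one stage of $b$ letters. Then, for $r=9$,
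\begin{align}
\label{eq:tail}
\Exp[\Lambda(Y^n)]\le n\MI{X}{Y}+\frac{2^{39}G\lambda^b}{(1-\lambda)^3}.
\end{align}
If $b=n$, the last term can be replaced by $2^{37}\lambda^n$, and $g$ need not be bounded.
\end{lemma}

\begin{proof}
Since $\max\{0,\log u\}\le u$ for $u>0$,
\begin{align*}
\Lambda(y^n)-\log g(y^n)\le2^{37}\,2^{d_m}/g(y^n).
\end{align*}
If $m=0$, the right-hand side has mean $2^{37}\lambda^n$. Otherwise, we bound the maximum in \eqref{eq:depth} by a sum. Independence of the letters gives
\begin{align*}
\Exp\Big[\frac{2^{d_m}}{g(Y^n)}\Big]&\le2\sum_{i=1}^mM_i\lambda^{n-i+1}\\
&\le2G\lambda^b\sum_{t\ge1}t^2\lambda^t\le\frac{4G\lambda^b}{(1-\lambda)^3}.\qedhere
\end{align*}
\end{proof}

\begin{corollary}[Stand-alone prefix code]
\label{cor:prefix}
Let $X\to Y$ be singular with $\MI{X}{Y}>0$. For all sufficiently large $n$, there is an exact prefix code for $X^n\to Y^n$ with
\begin{align}
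\Exp[\abs{\enc(X^n,Z)}]\le n\MI{X}{Y}+1.6.
\end{align}
If $g$ is bounded, the encoder uses $\Oh(n^2)$ and the decoder $\Oh(n)$ single-letter operations on average. These constants and the threshold on $n$ depend on the channel.
\end{corollary}

\begin{proof}
We have $\lambda<1$, because $g\ge1$ and $\Exp[\log g(Y)]>0$. If $g\le G$, fix $b$ so that the last term of \eqref{eq:tail} is at most $0.01$. For $n\ge b$, apply the prefix version of Theorem~\ref{thm:main} with $r=9$ and $G'=G^b$. To sample the last stage, we let $U_{m+1}$ be a tuple of $b$ independent tables. This preserves the uniformity and independence used in the proof, and multiplies the cost by at most the constant $b$. If $g$ is unbounded, take $b=n$ with $2^{37}\lambda^n\le0.01$.
\end{proof}

\section{Optimality of the Quadratic Runtime}
Call a code \textit{black-box} if its encoder depends on the input only through adaptively chosen support tests. The encoder may know the channel completely and perform unlimited computation. BRS is a black-box code. Our converse uses a channel that outputs a uniform element of a random set. Channels of this kind also give the rate lower bound in \cite{li}.

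\begin{theorem}[Tests versus redundancy]
\label{thm:lower}
Let $G\ge2$ and $n\ge1$ be integers and let $T>0$. There is a finite singular channel with $g\equiv G$, depending on $G$, $n$ and $T$, with the following property. Every exact black-box bits-back code for $X^n\to Y^n$ that makes at most $T$ support tests on average has net rate at least
\begin{align}
n\MI{X}{Y}+\frac{Gn^2}{6(T+n)}.
\end{align}
The same bound holds for prefix codes.
\end{theorem}

\begin{proof}
Let $N$ be a large multiple of $G$. Let $X$ be a uniformly random subset of $\{1,\dots,N\}$ of size $N/G$, and let $Y$ be a uniformly random element of $X$. Then $g\equiv G$ and $\MI{X}{Y}=\log G$. A support test asks whether a given element belongs to a given $X_j$.

We let the encoder finish by running the decoder and testing all $n$ output letters, and we remove repeated tests. The mean number of tests is then at most $T'=T+n$. For almost every value of $V=(Z,S)$, the tests form a finite deterministic decision tree, and the output is a function of $X^n$ with $Y_j\in X_j$ for all $j$.

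The idea is that $n$ of the answers are forced to be positive once the output is known. The other answers must then be biased towards zero, so the output reveals extra information about $X^n$.

\textbf{Reduction to a test statistic.}
The message and $Z$ determine $(Y^n,S)$. Hence the expected length is at least $\Ent[Y^n,S\mid Z]=k+\Ent[Y^n\mid V]$.

Fix $V$. For $y\in\{1,\dots,N\}^n$, let $P^y$ be the law of $X^n$ given that $y_j\in X_j$ for all $j$. This event has probability $G^{-n}$ and contains the set $C_y$ of inputs with output $y$. The net redundancy $R$ therefore satisfies $R\ge\Exp[-\log P^{Y^n}(C_{Y^n})]$.

Suppose that $F_y$ is a function of the input with $\int e^{F_y}dP^y\le1$. By Jensen's inequality, the average of $F_y$ over a nonempty $C_y$ is at most $-\ln P^y(C_y)$. Consequently,
\begin{align}
\label{eq:dv}
R\ge\log e\cdot\Exp[F_{Y^n}(X^n)].
\end{align}

\textbf{Choice of the statistic.}
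Let $h=\lceil\sqrt N\rceil$, and call a test \textit{early} if it is among the first $h$ tests of its coordinate. Let $A_t\in\{0,1\}$ be the answer to test $t$. Write $\mu_t$ for its conditional mean given $V$ and the earlier answers, and $\mu_t^y$ for the same mean under $P^y$.

Suppose that test $t$ is early and concerns coordinate $j$. Let $u>N-h$ elements of that coordinate be untested, of which $l$ lie in $X_j$. Then
\begin{align*}
\mu_t=\frac lu\le\bar\mu,\qquad\text{where }\bar\mu=\frac{N}{G(N-h)}<1
\end{align*}
for large $N$. If the tested element is $y_j$, then $\mu_t^y=1$. Otherwise, $\mu_t^y=l/u$ if $y_j$ has already been tested, and $\mu_t^y=(l-1)/(u-1)$ with $l\ge1$ if it has not. In both of the latter cases,
\begin{align}
\label{eq:bias}
\mu_t-\frac1{N-h}\le\mu_t^y\le\mu_t.
\end{align}
For $\theta>0$, define
\begin{align*}
F_y=\sum_{t\text{ early}}\Big(\theta(\mu_t^y-A_t)-\frac{\theta^2\bar\mu}2\Big).
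\end{align*}
If $A\sim\Bern(\mu)$, then
\begin{align*}
\Exp\, e^{\theta(\mu-A)}\le e^{\mu(e^{-\theta}-1+\theta)}\le e^{\mu\theta^2/2},
\end{align*}
and the left-hand side equals one when $\mu=1$. Under $P^y$, the exponentials of the partial sums of $F_y$ thus form a supermartingale of bounded length. This gives $\int e^{F_y}dP^y\le1$.

\textbf{Mean of the statistic.}
Whether a test is early is known before its answer. Under the true law, $\sum_{t\text{ early}}(\mu_t-A_t)$ therefore has mean zero.

Each $Y_j$ is tested exactly once. That test is early unless coordinate $j$ receives more than $h$ tests, and the mean number of such coordinates is at most $T'/h$. Using \eqref{eq:bias} for all other early tests, we get
\begin{gather*}
\Exp\sum_{t\text{ early}}(\mu_t^{Y^n}-A_t)\ge D,\\
\text{where }D=(1-\bar\mu)\Big(n-\frac{T'}h\Big)-\frac{T'}{N-h}.
\end{gather*}
For large $N$ we have $D>0$. Choosing $\theta=D/(\bar\mu T')$ in \eqref{eq:dv} gives $R\ge D^2\log e/(2\bar\mu T')$. This bound does not depend on the code. As $N\to\infty$, it tends to
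\begin{align*}
\frac{\log e}2\Big(1-\frac1G\Big)^2\frac{Gn^2}{T'}\ge\frac{\log e}8\cdot\frac{Gn^2}{T'}.
\end{align*}
Since $(\log e)/8>1/6$, a sufficiently large $N$ proves the claim. Prefix codes are included as the case $k=0$.
\end{proof}

For a singular channel, consider the infimum of the net redundancy over exact black-box bits-back codes for $n$ copies that make at most $T$ tests on average. Let $R^*(n,G,T)$ be the supremum of this quantity over singular channels with $g\le G$.

\begin{corollary}
\label{cor:tradeoff}
There is an absolute constant $c\ge1$ such that, for all integers $G\ge2$ and $n\ge1$ and all $cGn\le T\le cGn^2$,
\begin{align}
\frac{Gn^2}{12T}\le R^*(n,G,T)\le\frac{6cGn^2}T.
\end{align}
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $T\ge n$. For the upper bound, take $\eta=0.05$ in Corollary~\ref{cor:stream}. Then $\ell$ letters can be simulated with net redundancy at most $1.5$ and at most $cG\ell^2$ expected tests, for an absolute $c\ge1$. Put $\ell=\lfloor T/(cGn)\rfloor$, and code $\lceil n/\ell\rceil$ blocks of at most $\ell$ letters independently. This uses at most $cG\ell n\le T$ tests on average. The net redundancy is at most $3n/\ell\le6cGn^2/T$.
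\end{proof}

\section{Conclusion}
For a singular channel, the decoder can compute every nonzero importance weight without knowing the input. BRS uses this to replace an exponentially long list of proposals by a tree. When the density ratio is bounded, it simulates $n$ letters with constant redundancy in quadratic expected time. In the worst case over channels, no black-box code achieves this with a smaller order of tests.

We have not optimised the constants, and they are large. For $r=9$ the encoder tries about $780$ rounds, and our bound on the cost of the last stage in Corollary~\ref{cor:prefix} involves $G^b>2^{39}$. A practical version would need a cheaper last stage. Moreover, the alphabet in Theorem~\ref{thm:lower} depends on $n$ and $T$. We leave open whether every fixed finite singular channel admits constant redundancy in near-linear time.

\begin{thebibliography}{99}
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
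\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{sw} S. M. Sriramu and A. B. Wagner, ``Optimal redundancy in exact channel synthesis,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{bbrs} G. Flamich and S. Hill, ``Singular relative entropy coding with bits-back rejection sampling,'' arXiv:2604.06055, 2026.
\bibitem{ringtoss} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\bibitem{functional} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{li} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
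\bibitem{goc} D. Goc and G. Flamich, ``On channel simulation with causal rejection samplers,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{polar} S. M. Sriramu, R. Barsz, E. Polito, and A. B. Wagner, ``Fast channel simulation via error-correcting codes,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{rsse} J. Zhao and C. T. Li, ``Rejection-sampled linear codes for lossy compression and channel simulation,'' arXiv:2506.09239, 2025.
\bibitem{bisoc} J. Zhao and C. T. Li, ``Finite BSC-decomposition of binary-input symmetric-output channels and applications to channel simulation,'' arXiv:2610.25794, 2026.
\bibitem{jelinek} F. Jelinek, ``Tree encoding of memoryless time-discrete sources with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, no. 5, 1969.
\bibitem{davis} C. R. Davis and M. E. Hellman, ``On tree coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 4, 1975.
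\bibitem{delmoral} P. Del Moral, \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{lpp} R. Lyons, R. Pemantle, and Y. Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol. 23, no. 3, 1995.
\bibitem{pmcmc} C. Andrieu, A. Doucet, and R. Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{J. R. Stat. Soc. B}, vol. 72, no. 3, 2010.
\bibitem{lee} A. Lee, A. Doucet, and K. {\L}atuszy\'nski, ``Perfect simulation using atomic regeneration with application to sequential Monte Carlo,'' arXiv:1407.5770, 2014.
\bibitem{altug} Y. Altu\u{g} and A. B. Wagner, ``Refinement of the random coding bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
\bibitem{townsend} J. Townsend, T. Bird, and D. Barber, ``Practical lossless compression with latent variables using bits back coding,'' in \emph{Proc. ICLR}, 2019.
\bibitem{wegman} M. N. Wegman and J. L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol. 22, no. 3, 1981.
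\bibitem{huber} M. Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol. 25, no. 4, 2016. arXiv:1308.1562.
\bibitem{golomb} S. W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 3, 1966.
\end{thebibliography}

\appendices
\section{Technical Details for BRS}
\label{app:details}

\textbf{Pinned tables.}
Since $\alpha$ is uniform, $U(s_0)$ is uniform and independent of $(\beta,\gamma)$. Hence \eqref{eq:pin} is the conditional law of the table.

Now let $s_0,s_1,s_2$ be distinct, and let $(c_1,c_2)\in\mathbb{Z}^2$ be nonzero. The matrix with rows $(s_i-s_0,\ s_i^2-s_0^2)$, for $i=1,2$, has determinant
\begin{align*}
(s_1-s_0)(s_2-s_0)(s_2-s_1)\ne0.
\end{align*}
At least one of $\beta,\gamma$ therefore has a nonzero integer coefficient in $c_1U(s_1)+c_2U(s_2)$. All nontrivial Fourier coefficients of the law of $(U(s_1),U(s_2))$ thus vanish, and the pair is uniform on $[0,1)^2$.

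\textbf{Rounding the shares.}
Write $\bar q=t2^{-l}$ with $1\le t<2$ and $l$ an integer. Set $q=2^{1-l}$ if $U_{m+3}(v,i)<t-1$, and $q=2^{-l}$ otherwise. Then $\Exp[q]=\bar q$. We have $q\le\epsilon^3$, because $\bar q\le\epsilon^3$ and $\epsilon^3$ is a power of two. Finally,
\begin{align*}
\Exp[-\log q]+\log\bar q=\log t-t+1.
\end{align*}
The right-hand side is largest at $t=\log e$, where it is less than $0.087$. This proves \eqref{eq:share}.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Channel input $x$; shared rounds $Z$}
\For{$K=1,2,\dots$}{
Expand the live nodes of round $K$ down to level $m$\;
List the hits among their slots\;
\If{the round is clean, with hit $(v,i)$}{
Run the procedure of Section~\ref{sec:factory}. For each flip, search a new private round pinned along the route to $(v,i)$, and report $1$ if it is not clean\;
\If{the procedure accepts}{\KwRet{the encoding of $(K,v,i)$}}
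}
}
\caption{BRS encoder}
\label{alg:enc}
\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Message; shared rounds $Z$}
Decode $K$ and select the tables of round $K$\;
$v\gets$ the empty string\;
\For{$j=1,\dots,m$}{
Compute $d_j$ from $y^{j-1}$\;
Append the next $d_j-\abs{v}$ decoded bits to $v$\;
$y_j\gets\phi_j(y^{j-1},U_j(v))$\;
}
List the active slots of $v$ with their shares, and decode $i$\;
\KwRet{the label of $(v,i)$}
\caption{BRS decoder}
\label{alg:dec}
\end{algorithm}

\end{document}
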